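# Neural Polar Decoders of Optimal Size: Finite-Sample Consistency at All Block Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural successive cancellation (NSC) decoder of Aharoni, Huleihel, Pfister and Permuter is known to be consistent on indecomposable finite state channels (FSCs). That guarantee concerns one block length $N$ and bounds neither the networks nor the sample. This work gives both bounds for the same shallow, weight-shared architecture. Accuracy $\varepsilon$ on all bit channels is attained with size $\mathrm{polylog}(N/\varepsilon)$ when the output alphabet is finite. On Gaussian FSCs, size $2^{O(\sqrt{\log (N/\varepsilon)})}$ suffices for $\varepsilon\ge N^{-\log N}$. A matching converse shows that the exponent has the optimal order, already on the additive white Gaussian noise (AWGN) channel. We also remove the dependence on $N$. For both channel classes, $\mathrm{poly}(1/\varepsilon)$ channel uses suffice to learn one decoder that has average accuracy $\varepsilon$ at all large block lengths. It decodes within $\varepsilon$ of the symmetric capacity with error probability at most $2^{-N^\beta}$, for any $\beta<1/2$.

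## I. Introduction

Polar codes achieve the symmetric capacity of binary-input memoryless channels under successive cancellation (SC) decoding [5]. They extend to channels with memory [6], [7], where the SC trellis (SCT) decoder [8] replaces likelihood ratios by matrices indexed by the channel states. Both decoders need a channel model.

Aharoni, Huleihel, Pfister and Permuter [1], [2] removed this need by learning the elementary operations of the SC recursion. Their NSC decoder consists of four neural networks (NNs) with one hidden layer each, reused throughout the recursion. Their main theorem states that, for an indecomposable FSC and fixed $N$ and $\varepsilon$, some parameter set and some sample size estimate the entropy of every bit channel to within $\varepsilon$.

This leaves the cost of the method open. With embedding dimension $d$ and $k$ hidden units, decoding takes $O(kdN\log N)$ operations, but the theorem allows $k$ and $d$ to grow arbitrarily fast with $N$. It also says nothing about block lengths beyond the one used in training.

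### A. Contribution

We strengthen the consistency theorem in three ways.

- Theorem 1 bounds the network size and the sample size. For every indecomposable FSC, the embedding dimension and the three decoding NNs can be polylogarithmic in $N/\varepsilon$.
- Theorem 2 chooses the networks and the sample *before* the block length. It bounds the average excess cross entropy (CE), the rate and the block error probability of the learned decoder.
- Theorem 3 is a converse. On the AWGN channel it matches both theorems up to a constant in the exponent. It also shows that the average in Theorem 2 cannot be replaced by a maximum.

As in [1], training means minimization of the empirical loss, and arithmetic is exact. We make no claim about gradient descent, and the constants are not of practical size.

### B. Related work

The closest results are the consistency theorem of [1], [2], which is used in [3], and its analogue for deletion channels [4]. These are asymptotic statements at a fixed length. Zhu, Xu and You [9] certify the reliability of trained bitwise predictors from samples, which is a different question from the size of a shared recursion. We know of no earlier bounds on that size.

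For known memoryless channels, Hassani and Urbanke [10] showed that $O(\log(1/\varepsilon))$ bits per message give a gap $\varepsilon$ to capacity. Chisnevski, Tal and Shamai [11] proved fast polarization under the min-sum rule, which we use in the late levels of the decoder. Lemma 6 uses the potential of Guruswami and Xia [12]. It also uses the near independence of separated segments, as in [13].

Our networks use standard threshold-circuit arithmetic [14], [15]. Digit extraction and the layerwise dimension count follow [16], and the blocking of dependent samples follows [18]. Comparing the number of linear pieces of a network with the curvature of its target is an idea from [19]–[21]. We apply it to the fibers of the embedding, so that the converse holds for any soft decision.

### C. Organization

Section II fixes the setting. Sections III, IV and V state the three theorems, and Section VI proves them. Section VII concludes.

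## II. Notations and Preliminaries

We write $[N]=\{1,\dots,N\}$, $x_+=\max(x,0)$ and $\log=\log_2$. The letters $C,c$ denote positive constants that depend only on the channel, and $C_0,c_0$ denote absolute constants. Their values may change between occurrences.

### A. Finite State Channels

An FSC $W$ has inputs in $\{0,1\}$, a finite state set $\mathcal S$, a Borel output alphabet $\mathcal Y\subset\mathbb R$ and a kernel $P_{Y,S'|X,S}$. Let $w(y,s'|x,s)$ be a density of the kernel with respect to a $\sigma$-finite measure on $\mathcal Y$. We discard outputs at which all these densities vanish.

The FSC is *Gaussian* if $Y$ is a function of $(X,S,S')$ plus independent $\mathcal N(0,\sigma^2)$ noise. Examples are intersymbol interference channels and the AWGN channel $Y=X+Z$.

All FSCs below are indecomposable. Thus there is a $\tau$ such that, for every input word of length $\tau$, the final-state laws from any two initial states are within $1/2$ in total variation. After $t$ steps they are within $2^{-\lfloor t/\tau\rfloor}$. The inputs are independent and uniform, and the state starts from its stationary law $\pi$. The symmetric capacity is $\mathsf I(W)=\lim_N \mathsf I(X^N;Y^N)/N$.

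### B. Polar Codes and the Decoding Tree

Let $N=2^n$, let $U^N=X^NG_N$ be Arıkan's transform, and put $\mathsf H_i=\mathsf H(U_i|U^{i-1},Y^N)$.

Fix $i$, and let $\omega_1\dots\omega_n$ be the binary expansion of $i-1$, most significant digit first. Take a complete binary tree whose leaves, at height $0$, carry the bits $X_1,\dots,X_N$. Consider a node at height $h$ whose children carry the bits $V',V''$.

- If $\omega_h=0$, it is a *check node*. It carries $V'\oplus V''$ and has the label $*$.
- If $\omega_h=1$, it is a *bit node*. It carries $V''$ and has the label $V'\oplus V''$.

By the recursion of [5], the root carries $U_i$, and the labels are in bijection with $U^{i-1}$. The *descendants* of an index are the indices, at larger lengths, whose expansions extend its own.

### C. Neural Networks

A shallow NN of width $k$ is a map $x\mapsto W_2(W_1x+b_1)_++b_2$ with $k$ hidden units. A network of depth $D$ is a composition of $D$ shallow NNs. Its *size* is the largest width or dimension that occurs.

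**Definition 1 (NSC decoder [1]).** An NSC $\theta$ consists of shallow NNs
$$E:\mathbb R\to\mathbb R^d,\qquad F:\mathbb R^{2d}\to\mathbb R^d,\qquad G:\mathbb R^{2d+1}\to\mathbb R^d,\qquad H:\mathbb R^d\to\mathbb R .$$
A leaf has embedding $E(y)$. A check node has $F(e',e'')$ and a bit node with label $c$ has $G(e',e'',c)$, where $e',e''$ belong to its children. The logit $\ell$ is $H(e_{\rm root})$ clipped to $[-\Lambda,\Lambda]$, with $\Lambda\ge1$. The loss is $\log(1+\exp(-(-1)^{U_i}\ell))\in[0,2\Lambda]$. The *size* of $\theta$ is the maximum of $d$ and the four widths.

The sample $\mathcal D_{M,N}$ consists of $M$ consecutive blocks of length $N$. Let $\mathsf H_{\theta,i}$ be the expected loss and $\mathsf H^M_{\theta,i}$ its sample mean. Put
$$\mathsf H^M_{\Theta,i}=\inf_{\theta\in\Theta}\mathsf H^M_{\theta,i},\qquad \Delta_{\theta,i}=\mathsf H_{\theta,i}-\mathsf H_i .$$
The *excess CE* $\Delta_{\theta,i}\ge0$ is the conditional divergence between the true and the predicted posterior.

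The identity takes two units per coordinate. We use three further facts.

**(N1)** On a finite set of inputs, $p\cdot\mathbb 1[g\ge0]$ takes two units, for any affine $p,g$. Indeed, raise $g$ slightly so that it never vanishes, and use $(p+tg)_+-(tg)_+$ with $t$ large. This covers threshold gates and products of Boolean variables.

**(N2)** If $Z\ge0$ is an integer combination of $m$ Boolean inputs, each binary digit of $Z$ takes $O(m)$ units. For the digit of weight $2^t$, reduce the coefficients modulo $2^{t+1}$. The reduced sum has the same digit and lies in $[0,m2^{t+1})$. Hence the digit is an alternating sum of at most $2m$ thresholds.

**(N3)** There is an absolute constant $D_*\ge2$ such that threshold circuits of depth $D_*$ with $m^{O(1)}$ gates compute the digits of the product of $m$ integers of $m$ digits each [15]. By (N1), so do networks of depth $D_*$ and size $m^{O(1)}$.

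## III. Finite-Sample Consistency

The first theorem quantifies both the approximation and the estimation.

**Theorem 1 (Finite-sample consistency).** *Let $W$ be an indecomposable FSC, $N=2^n\ge2$ and $\varepsilon,\delta\in(0,1/2]$. Put $b=\log(N/\varepsilon)$ and $\Lambda=\ln(8/\varepsilon)$.*

*(a) There is an NSC $\theta^*$ with*
$$\Delta_{\theta^*,i}\le\varepsilon\quad\text{for all }i\in[N],\tag{1}$$
*in which $d$ and the widths of $F,G,H$ are at most*
$$\min\{\,b^{C},\ (|\mathcal S|b)^{C_0}/\varepsilon\,\}.$$
*The width of $E$ is finite, and it is at most $|\mathcal Y|$ if $\mathcal Y$ is finite.*

*(b) If $W$ is Gaussian, then (1) holds for an NSC of size at most $2^{C(\sqrt b+b/n)}$.*

*(c) Let $\Theta$ be any set of NSCs of size at most $K$ and clipping level $\Lambda$ that contains a solution of (1). Suppose that*
$$\frac{M}{\log^2(2M/\delta)}\ \ge\ C\left(\frac{\Lambda K\log(NK)}{\varepsilon}\right)^2.\tag{2}$$
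*Then, with probability at least $1-\delta$,*
$$\big|\mathsf H^M_{\Theta,i}-\mathsf H_i\big|\le2\varepsilon\quad\text{for all }i\in[N],$$
*and every $\hat\theta$ that minimizes $\frac1N\sum_i\mathsf H^M_{\theta,i}$ over $\Theta$ to within $\varepsilon$ satisfies $\frac1N\sum_i\Delta_{\hat\theta,i}\le4\varepsilon$.*

Taking a compact $\Theta$ and $\delta=M^{-2}$, the Borel–Cantelli lemma recovers the almost sure statement of [1]. For finite $\mathcal Y$ and fixed $\varepsilon,\delta$, the theorem gives decoding complexity $N\,\mathrm{polylog}\,N$ from $\mathrm{polylog}\,N$ training blocks.

The difficulty is that each level of the recursion offers only one hidden layer. The proof lets the arithmetic lag behind the recursion, with the unfinished work stored in the embedding. Four levels of a rounded SCT decoder can be evaluated in three layers, so the lag stays under control. The proof is in Section VI-A.

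## IV. One Decoder for All Block Lengths

A loss at one length does not control the networks at greater heights. Algorithm 1 therefore trains at one length $N_t$ and adds a few fixed units that take over above it.

> **Algorithm 1.** *Input:* a sample $\mathcal D_{M,N_t}$, a size bound and a threshold $\zeta$.
> 1. Find an NSC $\hat\theta$ of the given size that minimizes $\frac1{N_t}\sum_i\mathsf H^M_{\theta,i}$ to within $\zeta^2$.
> 2. Set $\mathcal G=\{i\in[N_t]:\mathsf H^M_{\hat\theta,i}\le3\zeta\}$.
> 3. Add the min-sum units of Section VI-B to $\hat\theta$. Return the resulting NSC $\theta^\infty$ and the set $\mathcal G$.

Frozen bits are uniform and known to the decoder.

**Theorem 2 (Consistency uniformly in the block length).** *Let $W$ be an indecomposable FSC and $\varepsilon,\delta\in(0,1/2]$. The parameters of Algorithm 1 can be chosen so that, with probability at least $1-\delta$, both of the following hold.*

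*(a) At every length $N=2^n\ge8N_t$, we have $\frac1N\sum_{i}\Delta_{\theta^\infty,i}\le\varepsilon$.*

*(b) There are information sets $\mathcal A_N$, determined by $\mathcal G$, $\varepsilon$ and $N$, with the following property. For each $\beta<1/2$ and all large $N$, the rate is at least $\mathsf I(W)-\varepsilon$, and $\theta^\infty$ has block error probability at most $2^{-N^\beta}$.*

*The size of $\theta^\infty$ is at most $\log^C(2/\varepsilon)$ if $\mathcal Y$ is finite, and at most $2^{C\sqrt{\log(1/\varepsilon)}}$ if $W$ is Gaussian. In both cases training takes $MN_t\le\varepsilon^{-C}\log^2(2/\delta)$ channel uses.*

The proof, in Section VI-B, shows that any decoder with a small excess CE at length $N_t$ is confident on most good indices and undecided on most bad ones. A normalized min-sum rule preserves both properties, and shallow NNs compute it exactly.

## V. Optimality of the Network Size

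The last theorem shows that the sizes for Gaussian channels are necessary.

**Theorem 3 (Converse).** *Let $W$ be the AWGN channel. Consider an NSC with embedding dimension $d$ in which $E,F,G$ have width at most $k$. Its soft decision may be any measurable function of $i$ and $e_{\rm root}$. Put*
$$N_*=2^{C\log(2d)\log(2dk)}.$$
*Then*
$$\frac1N\sum_i\Delta_{\theta,i}\ge\frac1{N_*}\quad\text{for }N\ge(2d)^C,\qquad\qquad \max_i\Delta_{\theta,i}>\frac12\quad\text{for }N\ge N_* .$$

The proof, in Section VI-C, finds a bit channel whose posterior is curved in more than $d$ directions. A piecewise affine embedding in $\mathbb R^d$ is locally constant in one of them.

**Corollary 1.** *On the AWGN channel, for $N^{-\log N}\le\varepsilon\le1/2$, the least size of an NSC satisfying (1) is*
$$2^{\Theta(\sqrt{\log(N/\varepsilon)})}\qquad(N\to\infty).$$
*The least size of an NSC with average excess CE at most $\varepsilon$ at all large lengths is $2^{\Theta(\sqrt{\log(1/\varepsilon)})}$ as $\varepsilon\to0$.*

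*Proof.* In the stated range $b\le2n^2$, so Theorem 1(b) gives the first upper bound. Conversely, let an NSC of size $K$ satisfy (1). The second bound of Theorem 3 gives $n\le C\log^2(2K)$. If $N\ge(2K)^C$, the first bound gives $\log(1/\varepsilon)\le C\log^2(2K)$. Otherwise $\log(1/\varepsilon)\le n^2\le C\log^2(2K)$. The second claim follows directly from Theorems 2 and 3. ∎

**Remark 1.** The argument in [1] allows any embedding dimension. Theorem 3 gives the price: for fixed $d$, condition (1) forces $k\ge N^{\Omega(1)}$.

## VI. Proofs

### A. Proof of Theorem 1

Write $S=|\mathcal S|$ and $\eta=\varepsilon/(24NS^2\Lambda)$. We state five lemmas, deduce the theorem, and then prove the lemmas.

An *array* is a pair $A=(A(0),A(1))$ of nonnegative $S\times S$ matrices, and $|A|$ is the sum of its entries. The SCT decoder [8] assigns to a leaf the array $A_y(x)_{s,s'}=\frac12w(y,s'|x,s)$. It combines two children by
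$$A(u)=\sum_{u'}A'(u\oplus u')A''(u')\ \ \text{(label $*$)},\qquad A(u)=A'(u\oplus c)A''(u)\ \ \text{(label $c$)}.\tag{3}$$
By induction, $A(u)_{s,s'}$ is the joint density of the subtree's outputs and labels, the bit $u$ and the final state $s'$, given the initial state $s$. So the posterior of $U_i$ is proportional to $\pi A_{\rm root}(u)\mathbf 1$.

Call $\hat A$ a *rounding* of $A$ if $A\le\hat A\le A+\eta|A|$ entrywise. In particular, $A$ is a rounding of itself.

**Lemma 1 (Rounding).** *Run (3), replacing the array at each node, leaves included, by a rounding that depends only on the outputs and labels in its subtree. The resulting predictor has excess CE at most $6NS^2\eta$.*

Since (3) is bilinear and the definition of rounding is scale invariant, we may store any positive multiple of an array. Fix an integer $B\ge1+\log(1/\eta)$. A *message* is an array with integer entries in $[1,2^B]$. We store the $B$ digits of each entry minus one. Labels are stored as indicator vectors in $\{0,1\}^3$.

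**Lemma 2 (Four levels in three layers).** *A network of depth $3$ and size $(SB)^{O(1)}$ takes the $16$ messages and $15$ labels of a tree of height $4$, and returns a message proportional to a rounding of the root array.*

A *levelwise decoder* is like an NSC, except that height $t$ has its own shallow NN $\Psi_t(e',e'',\text{label})$. Suppose that a data vector is attached to each node of height $h$. Level $t\ge h$ *holds* these data, with *lag* $t-h$, if each embedding at height $t$ lists the data in its subtree and all labels above height $h$ in its subtree.

**Lemma 3 (Pipelining).** *(i) Let level $t$ hold data of height $h$, and let $0\le j\le t-h$. Suppose that a network of depth $D$ and size $v$ computes new data for a node of height $h+j$ from the $2^j$ data vectors below it and the intervening labels. Then level $t+D$ can hold the new data, with $\Psi_{t+1},\dots,\Psi_{t+D}$ of size $O(2^{t+D-h}v)$.*

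*(ii) Consider a levelwise decoder for length $2^n$ with bounded $E$, whose other NNs have size at most $v$. Some NSC computes the same logits, with the same width of $E$, and with $d$ and the other widths $O(nv)$.*

**Lemma 4 (Gaussian leaves).** *Let $W$ be Gaussian and $1\le D\le b$. For some $B=O(b^2)$, a bounded $E$ of width $2$, followed by a network of depth $D+D_*+1$ and size $2^{Cb/D}b^{C}$, returns a message proportional to a rounding of $A_y$, outside a set of probability $\eta$. For $D=1$ and outside this set, the message is a step function of $y$ with at most $2^{Cb}$ steps.*

**Lemma 5 (Estimation).** *Under (2), with probability at least $1-\delta$, we have $|\mathsf H^M_{\theta,i}-\mathsf H_{\theta,i}|\le\varepsilon$ for all $i$ and all $\theta$ of size at most $K$ and clipping level $\Lambda$.*

Part (c) follows from Lemma 5, (1) and $\Delta_{\theta,i}\ge0$. For (a) and (b), Lemma 3(ii) reduces the task to building a levelwise decoder. First assume $n\ge10D_*$.

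*Leaves.* In (a), take $B=\lceil1+\log(1/\eta)\rceil=O(b+\log S)$. The message $\lfloor2^{B-1}A_y/|A_y|\rfloor+1$ is proportional to a rounding of $A_y$, and it takes finitely many values. If $\mathcal Y$ is finite, linear interpolation computes its digits with width at most $|\mathcal Y|$.

For general $\mathcal Y$, choose compact subsets of the level sets of the message with total probability at least $1-\eta$. They are at positive distance from each other. Hence a bounded piecewise linear $E$ with finitely many pieces is correct on all of them.

Next use four *idle* levels, that is, Lemma 3(i) with $j=0$ and the identity. Level $D_0=4$ then holds the leaf messages.

In (b), apply Lemma 4 with $D=\min\{\lceil\sqrt b\rceil,\lfloor n/8\rfloor\}$, and Lemma 3(i) with $j=0$. Level $D_0=D+D_*+1\ge4$ holds the leaf messages.

In both cases all leaves are correct, except with probability $N\eta$. We describe the rest of the construction on that event.

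*Intermediate levels.* If the lag is at least $4$, Lemmas 2 and 3(i) advance the level by $3$ and the height by $4$. After $D_0-4$ such steps, we are at level $4D_0-12\le n-1-D_*$ with lag $4$. From there, alternate one such step with one idle level, which preserves the lag. At most three further idle levels lead to level $n-1-D_*$, with lag at most $7$.

*Last levels.* Put $R=\lceil\log(16/\varepsilon)\rceil$. By (N3), the next $D_*$ levels can replace each message by the digits of all monomials of degree at most $R$ in its $2S^2$ stored integers. There are at most $(R+1)^{2S^2}$ such monomials.

The root now receives these digits for $J\le2^{D_*+8}$ messages, together with the labels above them. Let $Z$ be the array that (3) produces from the $J$ messages, and put $a_u=\pi Z(u)\mathbf 1$. Then $1\le a_u\le2^{O(B)}$.

For fixed labels and $r\le R$, the power $a_u^r$ is a linear combination of products of $J$ monomials, one from each message. Hence it is a polynomial of degree at most $2J$ in the Boolean inputs of the root. By (N1), a shallow $\Psi_n$ of width $b^C$ returns all these powers exactly.

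For $a\in[2^t,2^{t+1})$, the polynomial
$$P_t(a)=(t+1)\ln2-\sum_{r=1}^R\frac{(1-a2^{-t-1})^r}{r}$$
is within $2^{-R}$ of $\ln a$. The function $P_0+\sum_{t\ge1}(P_t-P_{t-1})\mathbb 1[a\ge2^t]$ selects the right polynomial. Each $P_t$ is affine in $(a,\dots,a^R)$, and only finitely many values of $a$ occur. By (N1), an $H$ of width $O(B)$ therefore computes $\ln a_0-\ln a_1$ to within $\varepsilon/8$.

For the second bound in (a), idle instead of forming monomials, and let $\Psi_n$ return only $a_0,a_1$. This takes size $(SB)^{O(1)}$. Let $H$ interpolate $\ln$ linearly on a geometric grid of ratio $e^{\varepsilon/16}$. This gives the same accuracy with width $O(B/\varepsilon)$.

*Accuracy.* Four terms contribute to the excess CE, and each is at most $\varepsilon/4$:

- rounding contributes $6NS^2\eta$, by Lemma 1;
- the logit error contributes $\varepsilon/(8\ln2)$, since the loss is $(1/\ln2)$-Lipschitz in the logit;
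- clipping contributes $\log(1+e^{-\Lambda})$;
- incorrect leaves contribute $2\Lambda N\eta$.

The construction does not depend on $i$, so (1) holds.

*Size.* The lag never exceeds $D_0+D_*+8$. In (a) this is an absolute constant, and $n\le b$, which gives the two stated bounds. In (b) the size is at most $2^{D+Cb/D}b^{C}\le2^{C(\sqrt b+b/n)}$.

*Short blocks.* If $n<10D_*$, let $E$ directly return the digits that the root needs, idle up to level $n-1$, and take $J=N$. These digits are a function of the leaf message, so $E$ is built as above. In (b), Lemma 4 with $D=1$ gives such an $E$ of width $2^{Cb}=2^{O(b/n)}$, with the steps replaced by narrow ramps. ∎

#### 1) Proof of Lemma 1

Define the mass of a node as follows. Sum its array over $u$, $s'$ and the labels in its subtree, integrate over the outputs, and maximize over $s$.

Before rounding, a leaf has mass $1$. Summing either rule in (3) over $u$ and the node's label gives
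$$(A'(0)+A'(1))(A''(0)+A''(1)).$$
So, before rounding, the mass of a node is at most the product of its children's masses.

Rounding adds at most $2S\eta|A|$ to the entries with a given $s$. The sum and integral of $|A|$ is at most $S$ times the mass. Thus rounding multiplies the mass by at most $1+2S^2\eta$, and the root has mass at most $(1+2S^2\eta)^{2N}$.

Let $p_u=\pi A_{\rm root}(u)\mathbf 1$ for the exact recursion, and let $\hat p_u$ be its rounded counterpart. By monotonicity, $\hat p_u\ge p_u$. The excess CE equals
$$\mathbb E\log\frac{p_{U_i}}{\hat p_{U_i}}+\mathbb E\log\frac{\hat p_0+\hat p_1}{p_0+p_1}.$$
The first term is nonpositive. Since $p_0+p_1$ is the density of the outputs and labels, Jensen's inequality bounds the second by $2N\log(1+2S^2\eta)\le6NS^2\eta$. ∎

#### 2) Proof of Lemma 2

The root array $Z$ has positive integer entries with $O(B)$ digits, as $B\ge\log S$. Let $t\ge0$ be the least integer with $|Z|\le2^{B+t}$. We return the message $\lceil Z/2^t\rceil$. If $t=0$ it equals $Z$. Otherwise $2^t<2^{1-B}|Z|\le\eta|Z|$. In both cases $2^t\lceil Z/2^t\rceil$ is a rounding of $Z$.

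The integers to be stored are $\lfloor(Z-1)/2^t\rfloor$. Each entry of $Z-1$ is an integer polynomial of degree at most $31$ in the Boolean inputs. The three layers are as follows.

1. Compute all monomials of degree at most $31$, by (N1).
2. Compute the digits of $Z-1$, by (N2). Also compute the indicator of each value of $t$, as a difference of thresholds of $|Z|$.
3. Shift the digits by $t$ places. Each output is a sum of products of an indicator and a digit, so (N1) applies. ∎

#### 3) Proof of Lemma 3

(i) Since $h+j\le t$, the inputs of each copy of the given network lie in one embedding of level $t$. Let $\Psi_{t+r}$ apply layer $r$ to every copy stored in either child, list the results, copy the labels and append its own label. There are $O(2^{t+r-h})$ copies and labels. At the last step, drop the labels that are no longer needed.

(ii) Pad the embeddings to a common dimension and append the indicator vector of the height. The network $E$ initializes this vector, and $F,G$ shift it. Give $F$ and $G$ the hidden units of all $\Psi_t$. The label vector is constant for $F$ and affine in $c$ for $G$.

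From the input of each unit of $\Psi_t$, subtract $Q(1-\chi_{t-1})$, where $\chi_{t-1}$ indicates that the left child has height $t-1$. All embeddings up to height $n$ are bounded, because $E$ is. For large $Q$, only the units of the current level can be active. The output biases are linear in $\chi$. ∎

#### 4) Proof of Lemma 4

The array $A_y$ is a positive multiple of $(\alpha_je^{\beta_jy})_j$, where $j$ ranges over the entries and the constants $\alpha_j\ge0$ are not all zero. Choose $\rho=O(b)$ with $\mathbb P(|Y|\ge\rho)\le\eta/2$. Let $E$ return $z=(y+\rho)/(2\rho)$, clipped to $[0,1]$.

Put $q=2^{\lceil Cb/D\rceil}$. One layer of width $O(q)$ approximates the indicators $\mathbb 1[z\ge a/q]$, $1\le a<q$, by narrow ramps. Their sum $z_1$ is the first base-$q$ digit of $z$, and the layer passes on $qz-z_1$. Thus $D$ layers give the indicators for the first $D$ digits $z_1,\dots,z_D$. They are exact outside a neighborhood of the multiples of $q^{-D}$. Since $Y$ has a density, we can make the probability of this neighborhood less than $\eta/2$.

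The number $\tilde y=-\rho+2\rho\sum_tz_tq^{-t}$ is within $2\rho q^{-D}$ of $y$, and
$$\alpha_je^{\beta_j\tilde y}=\alpha_je^{-\beta_j\rho}\prod_{t=1}^De^{2\beta_j\rho z_tq^{-t}}.$$
Each nonzero factor lies between $2^{-O(b)}$ and $2^{O(b)}$. Replace each of the $D+1$ factors $f$ by $\lfloor2^Pf\rfloor+1$, where $P$ is a sufficiently large multiple of $\lceil b\rceil$. Their product $Z_j$ is a positive integer with $O(b^2)$ digits.

Take the constants in $q$ and $P$ large. If $\alpha_j>0$, then $2^{-P(D+1)}Z_j$ approximates $\alpha_je^{\beta_jy}$ with relative error at most $\eta/3$. If $\alpha_j=0$, it is at most $\frac\eta3\sum_l\alpha_le^{\beta_ly}$. Dividing by $1-\eta/3$ gives a rounding.

The digits of each integer factor are affine in the indicators. By (N3), $D_*$ layers give the digits of $Z_j$. By (N2), one more gives those of $Z_j-1$. For $D=1$, the message depends only on $z_1$. ∎

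#### 5) Proof of Lemma 5

We use two published facts. First, $q\ge p$ polynomials of degree at most $r$ in $p$ variables have at most $2(2eqr/p)^p$ sign patterns (see [16]). Second, for a $[0,1]$-valued class of pseudo-dimension $V$ and $m$ independent, identically distributed samples, all empirical means are within $C_0\sqrt{(V+\ln(1/\delta'))/m}$ of their expectations with probability at least $1-\delta'$ [17].

Fix $i$. After padding with zeros, all NSCs of size at most $K$ share one architecture with $p=O(K^2)$ parameters. The logit is computed by $n+2$ hidden layers of at most $NK$ units each. Once the activation pattern of the earlier layers is fixed, the inputs of the next layer are polynomials of degree at most $2n+4$ in the parameters. So is the unclipped logit. Comparing the loss with a threshold is one more sign condition.

If $m\ge p$ blocks are pseudo-shattered, counting layer by layer gives
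$$2^m\le\Big[2\big(2emNK(2n+4)/p\big)^p\Big]^{n+3}.$$
Hence $V=O(K^2\log^2(NK))$.

Put $g=1+\tau\lceil\log(2M/\delta)\rceil$, so that $g\le M$ by (2). Split the blocks into residue classes modulo $g$. Given a block and its past, the initial state of the next block in its class is within $\delta/(2M)$ of $\pi$. So a class with $m$ blocks is within $m\delta/(2M)$, in total variation, of an independent sample. These errors sum to $\delta/2$.

Apply the second fact to each class and each $i$, with $\delta'=\delta/(2gN)$ and $m\ge M/(2g)$. With probability at least $1-\delta$, every deviation is at most
$$C_0\Lambda\sqrt{\frac{g\,(V+\ln(2gN/\delta))}{M}}\le\frac{C\Lambda K\log(NK)\log(2M/\delta)}{\sqrt M}\le\varepsilon.\qquad∎$$

### B. Proof of Theorem 2

We need a polynomial rate of polarization. Put $\psi(t)=\min(t,1-t)$.

**Lemma 6 (Polarization).** *(i) For a binary-input memoryless channel with any output alphabet, $\frac1N\sum_i\psi(\mathsf H_i)\le N^{-c_0}$.*

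*(ii) For an indecomposable FSC, $\frac1N\sum_i\psi(\mathsf H_i)\le CN^{-c}$, and*
$$0\le\frac1N\sum_i\mathsf H_i-(1-\mathsf I(W))\le\frac{2\log S}{N}.\tag{4}$$

*Parameters.* Put
$$\lambda=\lceil C_0\log(1/\varepsilon)\rceil,\qquad\zeta=2^{-4\lambda}/100,$$
with $C_0$ large. Choose $N_t=2^{n_t}$ between $\zeta^{-2}$ and $\zeta^{-C}$ so that both upper bounds in Lemma 6(ii), and $2^{-\lfloor N_t/\tau\rfloor}$, are at most $\zeta^2$.

Take the size $K$ and the clipping level from Theorem 1 at length $N_t$ and accuracy $\zeta^2$. There $b\le2n_t=O(\log(1/\varepsilon))$, so $K$ has the order claimed in the theorem. If $A$ denotes the right side of (2), then $M=\lceil C_0A^2\log^2(2/\delta)\rceil$ satisfies (2). This gives the claimed sample size. From now on, fix a sample for which the conclusion of Lemma 5 holds.

*Good and bad indices.* For $i\in\mathcal G$ we have $\mathsf H_{\hat\theta,i}\le4\zeta$. Let
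$$\mathcal B=\{i\in[N_t]:\mathsf H_i\ge1-\zeta,\ \Delta_{\hat\theta,i}\le\zeta\},$$
which is disjoint from $\mathcal G$. By Markov's inequality, all but a fraction $5\zeta$ of the indices satisfy both $\psi(\mathsf H_i)\le\zeta$ and $\Delta_{\hat\theta,i}\le\zeta$. Each such index lies in $\mathcal G\cup\mathcal B$. With (4), this gives
$$|\mathcal G|/N_t\ge\mathsf I(W)-7\zeta,\qquad|\mathcal B|/N_t\le1-\mathsf I(W)+7\zeta.\tag{5}$$

Let $\phi$ be the odd function that is $0$ on $[0,1]$, is $1$ on $[2,\infty)$, and is linear in between. It is unaffected by clipping, since $\Lambda\ge2$. For the logit $\ell$ of $\hat\theta$,
$$\mathbb P\big(\phi(\ell)\ne(-1)^{U_i}\big)\le30\zeta\ \ (i\in\mathcal G),\qquad\mathbb P\big(\phi(\ell)\ne0\big)\le30\zeta\ \ (i\in\mathcal B).\tag{6}$$
The first event forces a loss of at least $\log(1+e^{-2})>0.18$. For the second, let $\hat p$ be the predicted probability. Two applications of Pinsker's inequality give $\mathbb E(\hat p-\frac12)^2\le2\zeta\ln2$, while $|\ell|>1$ forces $|\hat p-\frac12|>0.23$. Markov's inequality gives both bounds.

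*The added units.* Keep the embedding of $\hat\theta$ with its recursion, and append the following coordinates:

- the two values of $H_{\hat\theta}$ at the children;
- the four values obtained by applying $\phi$ to the pairs stored in the children;
- the types (check or bit) of the node and of its children;
- an indicator vector of the height, which becomes zero above height $n_t+2$;
- a register $r$.

At the leaves, all of these except the height vector are zero. A node at height $n_t+3$ thus receives $\phi_1,\dots,\phi_8$, the values of $\phi(\ell)$ at the eight nodes of height $n_t$ below it. Let $V(x)$ be the bit it would carry if those nodes carried $x\in\{0,1\}^8$. This function depends only on the types at the three heights. Define
$$r_{\rm in}=\sum_{x\in\{0,1\}^8}(-1)^{V(x)}\Big(\sum_{j=1}^8(-1)^{x_j}\phi_j-7\Big)_+.\tag{7}$$
At most one term is nonzero, so $|r_{\rm in}|\le1$. If $\phi_j=(-1)^{x_j}$ for all $j$, then $r_{\rm in}=(-1)^{V(x)}$. If some $\phi_j=0$, then $r_{\rm in}=0$.

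In both $F$ and $G$, use one copy of (7) for each of the four possible pairs of types stored in the left child. Inside each unit, subtract the number of type mismatches, and subtract a further $1$ unless that child has height $n_t+2$. These penalties are affine in the inputs. They select the correct copy and make $r_{\rm in}=0$ at all other heights.

The register is updated by
$$r=r_{\rm in}+\tfrac12\big(|r'+r''|-|r'-r''|\big)\ \ \text{in }F,\qquad r=r_{\rm in}+\tfrac12\big(r''+(-1)^cr'\big)\ \ \text{in }G.$$
The second summand in $F$ equals $\mathrm{sgn}(r'r'')\min(|r'|,|r''|)$. So $r=0$ below height $n_t+3$, and $|r|\le1$ always. For $|r'|\le1$,
$$(-1)^cr'=(r'+1-2c)_++(2c-1-r')_+-1,$$
so both updates are shallow.

The new logit is $(\lambda\ln2)r$, with clipping level $\lambda$. This defines $\theta^\infty$, which has size $O(K+n_t)$. For a node carrying the bit $V$, put $R=(-1)^Vr$. The loss at the root is $\log(1+2^{-\lambda R})\le1+\lambda|r|$.

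*Descendants of $\mathcal B$.* By (6), $\mathbb E|r|\le30\zeta$ at height $n_t+3$. Above it, both updates satisfy $|r|\le(|r'|+|r''|)/2$. So these indices have CE at most $1+30\lambda\zeta$ at every length.

*Descendants of $\mathcal G$.* Number the nodes of height $n_t+3$ from left to right, and put $f_j=2^{-\lambda R_j}$. By (6), $\mathbb P(R_j\ne1)\le240\zeta$. Given the process up to the end of sub-block $j-2$, the initial state of sub-block $j$ is within $\zeta$ of $\pi$. Hence the conditional mean of $f_j^2$ is at most
$$2^{-2\lambda}+241\zeta\,2^{2\lambda}\le4\cdot2^{-2\lambda}.$$
Separating even from odd $j$ by the Cauchy–Schwarz inequality, we get, for every finite set $\mathcal J$,
$$\mathbb E\prod_{j\in\mathcal J}f_j\le(2^{1-\lambda})^{|\mathcal J|}.\tag{8}$$

Let $\omega\in\{0,1\}^l$, with $l=n-n_t-3$, list the types at the remaining heights. Let $a$ be its number of ones, and put
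$$T_\omega=\sum_{h:\,\omega_h=0}2^{-(\omega_1+\dots+\omega_{h-1})}.$$
At a check node $R\ge\min(R',R'')$, and at a bit node $R=(R'+R'')/2$. By induction, $2^{-\lambda2^aR_{\rm root}}$ is at most the polynomial obtained from the $f_j$ by adding at check nodes and multiplying at bit nodes. This polynomial is multilinear with nonnegative coefficients. By (8), its mean is at most its value at $f_j\equiv2^{1-\lambda}$, which is $2^{2^a(1-\lambda+T_\omega)}$.

Call $\omega$ *typical* if $T_\omega\le\lambda/4-1$. For such $\omega$, Markov's inequality gives
$$\mathbb P(R_{\rm root}\le1/2)\le2^{-\lambda2^a/4}.\tag{9}$$

For uniform $\omega$, extend it to an infinite uniform sequence. Then $T_\omega\le\sum_{j\ge0}2^{-j}\Gamma_j$, where $\Gamma_j$ counts the zeros preceded by exactly $j$ ones, and $\mathbb P(\Gamma_j=g)=2^{-g-1}$. By convexity, $\mathbb E2^{T_\omega/4}\le\mathbb E2^{\Gamma_0/2}<2$. So at most a fraction $3\cdot2^{-\lambda/16}$ of the words is atypical, for every $l$.

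*Conclusion.* By (9), a typical descendant of $\mathcal G$ has CE at most $2^{1-\lambda/2}+(1+\lambda)2^{-\lambda/4}$. Every index has CE at most $1+\lambda$. Together with (5) and the bound for $\mathcal B$, this gives
$$\frac1N\sum_i\mathsf H_{\theta^\infty,i}\le1-\mathsf I(W)+O(\lambda2^{-\lambda/16})\le1-\mathsf I(W)+\varepsilon .$$
Part (a) follows from the left inequality in (4).

For (b), let $\mathcal A_N$ consist of the descendants of $\mathcal G$ with typical $\omega$ and $a\ge l/2-l^{2/3}$. Its rate is at least $\mathsf I(W)-7\zeta-3\cdot2^{-\lambda/16}-o(1)$, which exceeds $\mathsf I(W)-\varepsilon$ for large $N$. Until its first error, the decoder uses the true labels. By (9), the block error probability is at most $N2^{-2^{l/2-l^{2/3}}}$, which is eventually below $2^{-N^\beta}$. ∎

#### 1) Proof of Lemma 6

(i) Let $z$ be the Bhattacharyya parameter of a channel and $\mathsf H$ its conditional input entropy. We use the standard relations (see [5], [12], [22])
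$$z^2\le\mathsf H\le z,\qquad z^+=z^2,\qquad z\sqrt{2-z^2}\le z^-\le2z-z^2 .$$
Put $\varphi(z)=\sqrt{z(1-z)}$. Since $1-z\sqrt{2-z^2}\le(1-z)^2(1+z)$,
$$\varphi(z^+)+\varphi(z^-)\le\varphi(z)\Big(\sqrt{z(1+z)}+\sqrt{(2-z)(1-z^2)}\Big).$$
The bracket equals $\sqrt2$ at $z=0$ and $z=1$. In between, it is at most $\sqrt{4-2z^2(1-z)}<2$. By continuity its maximum is below $2$. Thus the average of $\varphi$ over the bit channels is at most $\frac12N^{-c_0}$. Finally, $\psi(\mathsf H)\le2\varphi(z)$.

(ii) We may assume that $N$ is large. Split the block into $N_2$ sub-blocks of length $N_1=2^{\lfloor n/2\rfloor}$, and erase the first $g=\lceil\sqrt{N_1}\rceil$ outputs of each. Let $\mathsf H_i'\ge\mathsf H_i$ be the resulting entropies.

Given the inputs in the erased segments and the states at their ends, the erased outputs are independent of all inputs and retained outputs. Therefore
$$\sum_i(\mathsf H'_i-\mathsf H_i)=\mathsf I(X^N;Y_{\rm erased}\,|\,Y_{\rm retained})\le N_2(g+2\log S).$$

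By indecomposability, the law of a reduced sub-block given the past is within $2^{-\lfloor g/\tau\rfloor}$ of its marginal law. So the reduced sub-blocks are jointly within $t=N_22^{-\lfloor g/\tau\rfloor}$ of being independent.

This changes the conditional entropy of a bit by at most $2t+t\log(2/t)$. To see this, mix the optimal predictor for either law with the uniform one, with weight $t\le1/2$. Its loss increases by at most $2t$ and becomes bounded by $\log(2/t)$.

Under the product law, the descendants of each index $j\in[N_1]$ are the bit channels of a memoryless channel. Since $\psi$ is $1$-Lipschitz, part (i) gives
$$\frac1N\sum_i\psi(\mathsf H_i)\le N_2^{-c_0}+2t+t\log\frac2t+\frac{g+2\log S}{N_1}\le CN^{-c}.$$

For (4), note that $h_N=\mathsf H(X^N|Y^N)=\sum_i\mathsf H_i$ is subadditive, so $h_N/N\ge1-\mathsf I(W)$. Conditioning on the boundary states makes consecutive blocks independent, so $h_{mN}\ge m(h_N-2\log S)$. Let $m\to\infty$. ∎

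### C. Proof of Theorem 3

The proof rests on one geometric estimate.

**Lemma 7 (Curvature).** *Let $m>d$ and $\nu\ge16\ln(8m)$. Let $L_1,\dots,L_m$ be independent with law $\frac12\mathcal N(\nu,2\nu)+\frac12\mathcal N(-\nu,2\nu)$, and put $T(x)=\prod_j\tanh(x_j/2)$. Let $\Phi:\mathbb R^m\to\mathbb R^d$ be a network of depth $D$ with at most $v$ units per layer. Then, for every measurable $g$,*
$$\mathbb E\big(T(L)-g(\Phi(L))\big)^2\ge\frac{\xi^2}{20},\qquad\text{where}\quad\xi=\frac{e^{-2\nu}h^2}{2m},\quad h=\frac1{8m(v+1)^D}.$$

*One bit channel.* Let $m$ be the power of two in $(d,2d]$. Let $r\ge1$ be the least power of two with $\nu=r/(2\sigma^2)\ge16\ln(8m)$. Then $\nu\le C\log(2d)$ and $N_0=mr\le(2d)^C$.

At length $N_0$, consider the index $i_0$ with $\log r$ levels of bit nodes followed by $\log m$ levels of check nodes. The root carries $U=V_1\oplus\dots\oplus V_m$, where $V_j$ is the last input in the $j$-th group of $r$ symbols. The labels specify exactly the signs $s_t=(-1)^{X_t\oplus V_j}$ within each group, and they are independent of the $V_j$. Put
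$$L_j=\sigma^{-2}\sum_{t\in\text{group }j}s_t\big(\tfrac12-Y_t\big).$$
Given the inputs, the $L_j$ are independent with laws $\mathcal N((-1)^{V_j}\nu,2\nu)$.

Let $\Omega$ consist of the labels and, in each group, the component of $(\frac12-Y_t)_t$ orthogonal to $(s_t)_t$. Since the noise is white and Gaussian, $\Omega$ is independent of $(V_j,L_j)_{j\le m}$. The pair $(L,\Omega)$ is equivalent to the full observation, and $\mathbb E[(-1)^U|L,\Omega]=T(L)$.

For fixed $\Omega$, the outputs are affine in $L$. So the root embedding $e$ is a network in $L$, of depth $1+\log N_0$, with at most $N_0k$ units per layer. Pinsker's inequality and Lemma 7, applied for each value of $\Omega$, give
$$\gamma:=\mathsf H(U|e)-\mathsf H(U|L,\Omega)\ \ge\ \mathsf H(U|e,\Omega)-\mathsf H(U|L,\Omega)\ \ge\ \frac{\mathbb E\big(T-\mathbb E[T|e,\Omega]\big)^2}{2\ln2}\ \ge\ \frac{\xi^2}{40}.$$
Hence
$$\log(1/\gamma)\le C\log(2d)\log(2dk).\tag{10}$$

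*Longer blocks.* Let $N=N_0N'$. The $N'$ descendants of $i_0$ are the bit channels of the memoryless channel $U\to(L,\Omega)$. Let $\tilde{\mathsf H}_i$ be the corresponding entropies for the degraded channel $U\to e$.

The root embedding at length $N$ depends only on the embeddings at height $\log N_0$ and the labels above them. Therefore $\mathsf H_{\theta,i}\ge\tilde{\mathsf H}_i\ge\mathsf H_i$, for any soft decision. By the chain rule, the differences $\tilde{\mathsf H}_i-\mathsf H_i$ sum to $N'\gamma$. Thus
$$\frac1N\sum_i\Delta_{\theta,i}\ge\frac\gamma{N_0},$$
and (10) gives the first claim.

Now suppose that all $\Delta_{\theta,i}\le1/2$. For $0\le x\le y\le1$ with $y-x\le1/2$, we have $y-x\le\psi(x)+\psi(y)$. Applying Lemma 6(i) to both channels gives $\gamma\le2(N')^{-c_0}$. Hence $N\le N_0(2/\gamma)^{1/c_0}$. By (10), this is less than $N_*$ for a large enough constant $C$. ∎

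#### 1) Proof of Lemma 7

Partition $\mathbb R^m$ into cells according to which units have positive input. Each cell is convex, and $\Phi$ is affine on it. A line meets at most $(v+1)^D$ cells, since each layer splits each interval into at most $v+1$ parts.

Let $\mathcal Q$ be the set of points $x$ such that, for every $j$,

- $\nu/2\le|x_j|\le3\nu/2$, and
- moving $x$ by $\pm h$ along coordinate $j$ keeps it in its cell.

The first condition fails for some $j$ with probability at most $2me^{-\nu/16}\le1/4$. Each $L_j$ has density at most $1$. Conditioning on the other coordinates shows that the second fails for some $j$ with probability at most $2hm(v+1)^D=1/4$. So $\mathbb P(L\in\mathcal Q)\ge1/2$.

Since $m>d$, for each cell $\mathcal P$ we can choose a vector $u$ in the kernel of the linear part of $\Phi$ on $\mathcal P$, with $\|u\|_1=h$. For $x\in\mathcal P\cap\mathcal Q$, convexity gives $x\pm u\in\mathcal P$. Hence $\Phi(x\pm u)=\Phi(x)$.

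On the segment from $x-u$ to $x+u$, all coordinates have modulus in $[\nu/4,2\nu]$. There $|T|\ge1-2me^{-\nu/4}\ge1/2$, and the Hessian of $\ln|T|$ is diagonal with entries
$$-\frac{\cosh x_j}{\sinh^2x_j}\le-2e^{-2\nu}.$$
Since $\|u\|_2^2\ge h^2/m$,
$$\ln|T(x+u)|+\ln|T(x-u)|-2\ln|T(x)|\le-2e^{-2\nu}h^2/m .$$
So one of $T(x\pm u)$ differs from $T(x)$ by at least $\xi$. Writing $\mathrm{err}=T-g\circ\Phi$, we obtain
$$\mathrm{err}(x)^2+\mathrm{err}(x+u)^2+\mathrm{err}(x-u)^2\ge\xi^2/2.\tag{11}$$

Let $f$ be the density of $L$. On the same segment, the partial derivatives of $\ln f$ have modulus at most $2$. Therefore $f(x)\le e^{2h}f(x\pm u)\le2f(x\pm u)$.

Integrate (11) against $f$ over $\mathcal P\cap\mathcal Q$. Both translates of this set lie in $\mathcal P$, so
$$5\int_{\mathcal P}\mathrm{err}^2f\ \ge\ \frac{\xi^2}2\,\mathbb P(L\in\mathcal P\cap\mathcal Q).$$
Summing over the cells proves the lemma. ∎

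## VII. Conclusions and Future Work

The consistency of the NSC decoder holds with explicit bounds on the networks and on the sample. In its averaged form, it holds for a single learned decoder at all large block lengths. Finite output alphabets need only polylogarithmic size, while the optimal size on the AWGN channel is $2^{\Theta(\sqrt{\log N})}$ at fixed accuracy.

Three questions remain. We have no matching lower bound for finite output alphabets. The exponent in the bound $b^C$ depends on the number of states, and we do not know whether size polynomial in both $|\mathcal S|$ and $\log(N/\varepsilon)$ is possible. Finally, it is open whether gradient descent finds decoders of these sizes.
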